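# On the convergence of BFGS to nonminimizing stationary points of Nesterov's nonsmooth Chebyshev–Rosenbrock function

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonsmooth optimization; Quasi-Newton methods; Clarke stationarity

**Abstract.** Nesterov's piecewise linear Chebyshev–Rosenbrock function on $\mathbf R^n$ has $2^{n-1}-1$ Clarke stationary points that are not local minimizers. Gürbüzbalaban and Overton observed that the BFGS method terminates near these points, and asked whether it can converge to them in exact arithmetic. We prove that it can. For every $n\ge2$ and each such point, BFGS with the identity as initial matrix and the standard bisection line search converges R-linearly to that point from a Cantor set of starting points of positive Hausdorff dimension. These runs are unstable: arbitrarily close starting points give runs that fall below the stationary value. With suitably chosen Armijo–Wolfe step lengths in place of bisection, convergence occurs from a nonempty open set. We do not decide whether the bisection line search can converge to such a point from a set of positive measure.

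## 1. Introduction

The second of Nesterov's nonsmooth Chebyshev–Rosenbrock functions is the piecewise linear function

$$f(x)=\frac14|x_1-1|+\sum_{i=1}^{n-1}|\rho_i(x)|,\qquad \rho_i(x)=x_{i+1}-2|x_i|+1,$$

on $\mathbf R^n$, $n\geq2$. Its minimizer is $x^*=[1,\dots,1]^T$. Let $S$ be the set on which all the $\rho_i$ vanish. Gürbüzbalaban and Overton [1, Lemma 2, Theorems 2 and 3] proved that the Clarke stationary points other than $x^*$ are the $2^{n-1}-1$ points $\bar x\in S$ with $\bar x_j=0$ for some $j<n$. At such a point, $\bar x_1<1$ and $\bar x_i\ne0$ for $i\ne j$. None of these points is Mordukhovich stationary, and each has a direction of linear descent.

The same authors ran the BFGS method from random starting points, with the identity as initial matrix. For $n\le6$ they found runs ending near every one of these points. They left open whether BFGS, or the other methods they tested, can converge to such a point in exact arithmetic. Experiments in higher precision [2] suggested that rounding error plays a part.

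We answer this question for BFGS. Fix any $n\geq 2$, any nonminimizing Clarke stationary point $\bar x$, and any Armijo and Wolfe parameters $0\le c_1<c_2<1$. With the identity as initial matrix, we show the following.

1. With the bisection line search of Lewis and Overton [3], BFGS converges R-linearly to $\bar x$ from a Cantor set of starting points of positive Hausdorff dimension (Theorem 1).
2. This Cantor set lies in the closure of an open set of starting points from which the same method reaches values below $f(\bar x)$ (Theorem 2).
3. There is a nonempty open set of starting points from each of which some choice of Armijo–Wolfe step lengths makes BFGS converge to $\bar x$ (Theorem 3).

The closest earlier result is due to Lewis and Zhang [4], who constructed a function on which BFGS with an inexact line search converges to a Clarke stationary point with directions of linear descent. Recently Xie [5] constructed a convex piecewise linear function of two variables on which BFGS, with the identity as initial matrix and the line search of [3], converges to a nonstationary point. Smooth counterexamples are given in [6,7], and examples of nonminimizing limits for stochastic subgradient methods in [8,9].

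From the BFGS examples we borrow the idea of prescribing gradients and steps first and recovering the iterates afterwards. In those examples, however, the function is designed to fit the run. Here the function, the limit, the initial matrix and the line search are all given, and the dimension is arbitrary.

Our construction has two stages. The first $n$ steps use the chain structure of $f$ to turn the identity into a matrix with widely separated scales. After that, BFGS crosses one kink at a time. The line search rule forces some of these crossings to overshoot substantially. We remove each overshoot by a slow drift, which accumulates while the iterates oscillate across another kink.

The next section contains the construction and the theorems. Section 3 relates them to the experiments in [1,2].

## 2. Main results

We first specify the method. Iterates carry superscripts, and $|\cdot|$ denotes the Euclidean norm.

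**Definition 1** (*BFGS*). Given $x^0$ and $H_0=I$, set $g_k=\nabla f(x^k)$, $d_k=-H_kg_k$, $s_k=t_kd_k$, $x^{k+1}=x^k+s_k$, $y_k=g_{k+1}-g_k$ and

$$H_{k+1}=V_kH_kV_k^T+t_k\frac{d_kd_k^T}{d_k^Ty_k},\qquad V_k=I-\frac{d_ky_k^T}{d_k^Ty_k}.\tag{1}$$

Put $\sigma_k=s_k^Ty_k$ and $A_k=g_k^TH_kg_k$. If $t_k>0$ and $d_k^Ty_k>0$, the update preserves positive definiteness and satisfies [10, Section 6.1]

$$H_{k+1}y_k=s_k,\qquad H_{k+1}^{-1}=H_k^{-1}-\frac{g_kg_k^T}{A_k}+\frac{y_ky_k^T}{\sigma_k}.\tag{2}$$

**Definition 2** (*Line search*). Let $0\le c_1<c_2<1$. A step length $t$ satisfies the *Armijo condition* if

$$f(x^k+td_k)<f(x^k)+c_1t\,g_k^Td_k.\tag{3}$$

It satisfies the *Wolfe condition* if $f$ is differentiable at $x^k+td_k$ and $\nabla f(x^k+td_k)^Td_k>c_2g_k^Td_k$. The *bisection line search* [3, Algorithm 4.6] first tries $t=1$. A trial violating the Armijo condition becomes an upper bound, and one violating only the Wolfe condition becomes a lower bound. The initial lower bound is $0$. The search doubles $t$ until it has an upper bound and bisects thereafter, stopping when both conditions hold.

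We call step $k$ *valid* if $t_k$ satisfies both conditions and the strict reverse of (3) holds for every $t\in[2t_k,1]$. If a step is valid and $t_k<1$ is a power of $2$, the bisection line search returns $t_k$.

From now on, fix $\bar x\in S$ with $\bar x_j=0$, $j<n$. Define signs by $\varsigma_1=1$, $\varsigma_{j+1}=-1$ and $\varsigma_{i+1}=\varsigma_i\operatorname{sign}(\bar x_i)$ for $i\ne j$. Put

$$z_i=\varsigma_i(x_i-\bar x_i),\qquad F(z)=f(x)-f(\bar x).$$

This change of variables is an isometry, so we may study BFGS on $F$ with $H_0=I$. We identify a vector $v$ with the linear form $v(z)=v^Tz$. With $e_i$ denoting the unit vectors, let

$$\ell=-\tfrac14e_1,\qquad v_0=-4e_j,\qquad v_i=2e_i-e_{i+1}\quad(1\le i<n).$$

The forms $v_0,\dots,v_{n-1}$ are a basis, and we call $v_i$ *coordinate $i$*. Set $\delta=2^{-j-3}$ and define the convex functions

$$\phi_0(u)=\max\{\delta u,(\delta-1)u\},\qquad \phi_i(u)=\begin{cases}|u|-2^{-i-2}u,&1\le i<j,\\ |u|,&j\le i<n.\end{cases}$$

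**Lemma 1.** *We have $\rho_j=v_j+\min\{v_0,0\}$ everywhere. For $1\le i<n$ with $i\ne j$, we have $|\rho_i|=|v_i|$ wherever $x_i$ has the sign of $\bar x_i$. Moreover,*

$$F\ge \ell+\sum_{i=1}^{n-1}|\rho_i|\quad\text{on }\mathbf R^n,\tag{4}$$

*with equality near the origin, where*

$$F=\delta v_0+\bigl|v_j+\min\{v_0,0\}\bigr|+\sum_{i\ne0,j}\phi_i(v_i).\tag{5}$$

*In particular, $F=\sum_{i=0}^{n-1}\phi_i(v_i)$ at points near the origin with $v_0>0$ or $v_j<0$.*

**Proof.** Since $\bar x_{j+1}=-1$, we have $\rho_j=-z_{j+1}-2|z_j|$, which is the first claim. For $i\ne j$, the sign condition gives $\rho_i=\varsigma_{i+1}(z_{i+1}-2z_i)$. Inequality (4) follows from $|x_1-1|\ge1-x_1$, which is an equality near $\bar x$. Iterating $z_i=(v_i(z)+z_{i+1})/2$ gives

$$\ell=\delta v_0-\sum_{1\le i<j}2^{-i-2}v_i,$$

and the remaining claims follow. □

**Definition 3** (*Pattern*). A point $z$ has *pattern* $\chi=(\chi_0,\dots,\chi_{n-1})\in\{+,-\}^n$ if each $v_i(z)$ is nonzero with sign $\chi_i$. A pattern is *admissible* if $\chi_0=+$ or $\chi_j=-$. We write $g(\chi)=\sum_i\gamma_iv_i$, where $\gamma_i$ is the slope of $\phi_i$ on the side $\chi_i$ of zero.

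Note that $\gamma_i$ has sign $\chi_i$. If $z$ is near the origin and has an admissible pattern $\chi$, then $\nabla F(z)=g(\chi)$ and $F(z)=g(\chi)^Tz$.

We will prescribe admissible patterns $\chi^k$ and step lengths $t_k$. With $g_k=g(\chi^k)$, formula (1) determines $H_k$, $d_k$ and $s_k$ without reference to any iterates. We then define

$$z^k=-\sum_{l\ge k}s_l\tag{6}$$

and prove that $z^k$ has pattern $\chi^k$ and that every step is valid.

The construction depends on a parameter $\varepsilon>0$, always assumed sufficiently small. The constants in $O(\cdot)$, and positive constants denoted by $c$, are independent of $\varepsilon$, of $k$, and of the parameters $\theta_k$ introduced below. We write $X\asymp Y$ if $X/Y$ lies between two such positive constants. In particular, $X$ and $Y$ then have the same sign.

We begin with the first $n$ steps. Let all entries of $\chi^0$ be positive. For $1\le k<n$, let $\chi_i^k=+$ exactly when $i<k$. Let $\chi^n_i=-$ exactly when $i\in\{0,j,n-1\}$. Thus

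$$g_0=\ell+\sum_{i\ge1}v_i=[\tfrac74,1,\dots,1,-1]^T,\qquad g_k=\ell+\sum_{1\le i<k}v_i-\sum_{i\ge k}v_i\quad(1\le k<n),$$

and

$$y_0=-2\sum_{i\ge1}v_i,\qquad y_k=2v_k\ \ (1\le k\le n-2),\qquad y_{n-1}=\begin{cases}-v_0,&j=n-1,\\-v_0-2v_j,&j<n-1.\end{cases}\tag{7}$$

Put $\tau_0=\varepsilon$ and $\tau_i=\varepsilon^{7(n-i)}$ for $1\le i<n$, and take

$$t_0=\tau_{n-1},\qquad t_k=\tau_k\ \ (1\le k\le n-2),\qquad t_{n-1}=\tau_0.$$

For $1\le k<n$, let $q_k$ be the vector whose $i$th entry is $2^{i-1}$ for $i\le k$, is $-2^k/(n-k)$ for $k<i<n$, and is $2^k/(n-k)$ for $i=n$. Direct calculation gives

$$\begin{aligned}
&v_i(g_0)\ge1&&(1\le i<n),\\
&v_k(q_k)\ge2^k,\quad |v_i(q_k)|\ge 2^k/(n-k)&&(1\le k<i<n),\\
&v_0(q_{n-1})=-2^{j+1},\quad v_i(q_{n-1})=0&&(1\le i<n),\\
&g_k^Tq_k=\ell(q_k)=-\tfrac14&&(1\le k<n).
\end{aligned}\tag{8}$$

**Lemma 2.**

(a) *For $k<n$ we have $d_k^Ty_k\asymp1$ and $d_k=\bar d_k+O(\varepsilon)$. Here $\bar d_0=-g_0$ and, for $k\ge1$, $\bar d_k=\kappa_kq_k$ with constants $0<\kappa_k\le1/(3|q_k|^2)$.*

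(b) *For distinct $i,l<k\le n$ we have $y_i^TH_ky_l=O(t_it_l)$. For $i<k\le n$ we have $H_ky_i=O(t_i)$ and $y_i^TH_ky_i=\sigma_i+O(t_i^2)$.*

(c) *For $0\le i\le n-2$ we have $y_i^Td_{n-1}\asymp-t_i$.*

**Proof.** (a) Let $P_k$ be the orthogonal projector onto $L_k=\{y_0,\dots,y_{k-1}\}^\perp$. Put $w_k=P_kg_0=P_kg_k$ and $\pi_k=|w_k|^2$. For $1\le k<n$, the equations of $L_k$ are

$$z_{i+1}=2z_i\quad(i<k),\qquad 2z_k+z_{k+1}+\dots+z_{n-1}-z_n=0.$$

Hence $q_k$ is the shortest vector in $L_k$ with first entry $1$, and $w_k=P_k\ell=-q_k/(4|q_k|^2)$. By (7) and (8), $y_k^Tw_k<0$ for all $k<n$. Since $\pi_0>4$ and

$$|q_k|^2=\frac{4^k-1}{3}+\frac{4^k}{n-k},$$

we also have $\pi_k\le\pi_{k-1}/4$.

Consider (1) with all step lengths replaced by zero. We claim that it produces the matrices

$$\bar H_k=P_k+\frac{w_kw_k^T}{\pi_{k-1}-\pi_k}\qquad(1\le k<n).$$

Indeed, for this matrix, and also for $\bar H_0=I$, the direction is a negative multiple of $w_k$. So $V_kw_k=0$, and the next matrix is $V_kP_kV_k^T$. The map $V_k$ is the identity on $L_{k+1}$ and sends $w_k-w_{k+1}$ to $-w_{k+1}$. The claim now follows by induction from

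$$P_k=P_{k+1}+\frac{(w_k-w_{k+1})(w_k-w_{k+1})^T}{\pi_k-\pi_{k+1}}.$$

The resulting directions are $\bar d_0=-g_0$ and $\bar d_k=-w_k/(1-\pi_k/\pi_{k-1})$. They have the stated form and satisfy $\bar d_k^Ty_k>0$. These finitely many updates are therefore smooth functions of the step lengths near zero. Since $t_k\le\varepsilon$, (a) follows.

(b) We use induction on $k$. For $i<k$ we have $d_k^Ty_i=-g_k^TH_ky_i=O(t_i)$, and so $V_k^Ty_i=y_i+O(t_i)$. For $i,l<k$, possibly equal, (1) then gives

$$H_{k+1}y_i=O(t_i),\qquad y_i^TH_{k+1}y_l=y_i^TH_ky_l+O(t_it_l).$$

The statements involving $y_k$ follow from $H_{k+1}y_k=t_kd_k$.

(c) Write $d=d_{n-1}$. By (b), $g_l^Td=-A_{n-1}+O(\varepsilon)$ for $l<n$. By (a), $A_l\asymp1$. Suppose that a fixed vector $\xi$ satisfies $y_i^T\xi=2$ and $y_l^T\xi=0$ for all other $l\le n-2$. Expanding $\xi^TH_{n-1}^{-1}d=-\xi^Tg_{n-1}$ by (2) gives

$$\frac{2y_i^Td}{\sigma_i}=-\xi^Td-\sum_{l=0}^{n-1}\frac{A_{n-1}}{A_l}\,\xi^Tg_l+O(\varepsilon).\tag{9}$$

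If $|\xi|\le|q_{n-1}|$, then $|\xi^Td|\le\frac13+O(\varepsilon)$ by (a).

For $i\ge1$, take $\xi_l=0$ for $l\le i$, $\xi_l=-2^{l-i-1}$ for $i<l<n$, and $\xi_n=1-2^{n-i-1}$. Then $|\xi|\le|q_{n-1}|$, $v_i(\xi)=1$ and $v_{n-1}(\xi)=-1$, while $\ell$ and the other $v_l$ with $l\ge1$ vanish at $\xi$. Thus $\xi^Tg_l$ is $0$ for $l\le i$ and $2$ for $i<l<n$. The right side of (9) is at most $\frac13-2+O(\varepsilon)$.

For $i=0$, take $\xi=e_n$. Then $\xi^Tg_0=-1$ and $\xi^Tg_l=1$ for $1\le l<n$. Since $A_0>4$ and $A_{n-1}\le\frac1{12}+O(\varepsilon)$, the right side is at most $\frac13-1+\frac1{48}+O(\varepsilon)$.

In both cases the right side is bounded, and $\sigma_i\asymp t_i$. This proves (c). □

We now prescribe the steps $k\ge n$. Choose distinct numbers $\lambda_i$, for $0\le i<n$ with $i\ne j$, such that

$$\frac{\lambda_0}{1-c_1}\in\Bigl(\frac1\delta-2,\ \frac1\delta-1\Bigr),\qquad \frac{\lambda_i}{1-c_1}\in\Bigl(\frac27,\ \frac79\Bigr)\quad(i\ne0,j).\tag{10}$$

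Note that $\lambda_0$ is the largest. Fix $\eta\in(0,\frac12)$ so small that the numbers $(1\pm\eta)\lambda_i$ also satisfy (10). These choices are independent of $\varepsilon$. Let $R_i$ be a multiple of $n$ with $|R_i-\lambda_i\varepsilon^{-3}|\le n$. Assign to each coordinate a set of integers, its *levels*:

$$\begin{aligned}
\Lambda_0&=\{1\}\cup\{9r+7,\ 9r+8:\ r=R_0,2R_0,\dots\},\\
\Lambda_j&=\{7(n-j)\}\cup\{9r+3,\ 9r+9:\ r=n,n+1,\dots\},\\
\Lambda_i&=\{7(n-i)\}\cup\{9r+7:\ r=i+R_i,\ i+2R_i,\dots\}\qquad(i\ne0,j).
\end{aligned}$$

These sets are disjoint, because $r\equiv i \pmod n$ in $\Lambda_i$ for $i\neq j$. List their union as $m_n<m_{n+1}<\cdots$. If $m_k\in\Lambda_p$, we say that coordinate $p$ is *active* at step $k$. We then obtain $\chi^{k+1}$ from $\chi^k$ by reversing entry $p$, and we write $m_k^+$ for the next element of $\Lambda_p$.

The active coordinates at steps $n,\dots,2n-1$ are $0,n-1,n-2,\dots,1$. Entry $j$ is negative at step $n$, and also between levels $9r+3$ and $9r+9$ for $r\ge n$. Consequently,

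$$\chi^k_j=-\ \text{ if coordinate } 0\text{ is active},\qquad \chi^k_0=+\ \text{ otherwise}.\tag{11}$$

In particular, all the patterns are admissible.

Write $g_k=\sum_i\gamma_i^kv_i$ and $h_{il}^k=v_i^TH_kv_l$. The steps at levels $9r+9$, $r\ge n$, are called *ticks*. The step lengths are defined as follows.

- At a tick, $t_k=\theta_k\varepsilon^3$, where $\theta_k\in[1-\eta,1+\eta]$.
- At any other step, $t_k$ is chosen so that $h^{k+1}_{pp}=\theta_k\varepsilon^{m_k^+}$, where $p$ is the active coordinate and $\theta_k\in[1,4]$.

For now the parameters $\theta_k$ are arbitrary in these ranges.

**Lemma 3.** *The steps $k\ge n$ are well defined, with $d_k^Ty_k>0$. Let $p$ be active at step $k$, and let $\mu_i$ be the least element of $\Lambda_i$ that is at least $m_k$. Then*

$$h_{ii}^k\asymp\varepsilon^{\mu_i},\qquad t_k\asymp\varepsilon^{m_k^+-m_k},\qquad v_i(s_k)=O(t_kh^k_{ii}).\tag{12}$$

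*Over any stretch of steps in which coordinate $i$ is inactive, $h_{ii}$ changes by a factor $1+O(\varepsilon)$. Furthermore,*

$$v_i(s_k)=-t_kh_{ii}^k\bigl(\gamma_i^k+O(\varepsilon)\bigr)\tag{13}$$

*if $i=p$, if $k\ge n+2$, or if $(k,i)=(n+1,0)$. For $k=n+1$ and $1\le i\le n-2$, (13) holds with $\gamma_i^k+1$ in place of $\gamma_i^k$.*

**Proof.** By (7), $v_i=y_i/2$ for $1\le i\le n-2$, $v_{n-1}=-(y_0+\dots+y_{n-2})/2$, and $v_0$ is $-y_{n-1}$ or $-y_{n-1}-y_j$. Lemma 2(b) therefore gives $h_{ii}^n\asymp\tau_i$ and $h_{0i}^n=O(\tau_i)$ for all $i$. For $1\le i,l\le n-2$ it gives

$$h_{il}^n=O(\tau_i\tau_l)\quad(i\ne l),\qquad h^n_{i,n-1}=-h^n_{ii}(1+O(\varepsilon)).\tag{14}$$

Fix a large constant $C$. Suppose inductively that, up to step $k$,

$$C^{-1}\le h_{ii}/\varepsilon^{\mu_i}\le C,\qquad |h_{il}|\le C\min\{h_{ii},h_{ll}\}.\tag{15}$$

We omit the index $k$ and mark updated quantities by $+$. For $i\ne p$ we have $h_{ii}=O(\varepsilon h_{pp})$, so

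$$v_p(d)=-h_{pp}(\gamma_p+O(\varepsilon)),\qquad v_i(d)=O(h_{ii}).$$

Since $y=(\gamma_p^+-\gamma_p)v_p$ and the two slopes have opposite signs, $d^Ty>0$. Put $\zeta_i=v_i(d)/v_p(d)=O(h_{ii}/h_{pp})$. The update (1) reads

$$h^+_{pl}=\frac{v_l(s)}{\gamma_p^+-\gamma_p}\qquad\text{for all }l,\tag{16}$$

$$h^+_{il}=h_{il}-\zeta_ih_{pl}-\zeta_lh_{pi}+\zeta_i\zeta_l(h_{pp}+h_{pp}^+)\qquad(i,l\ne p).\tag{17}$$

By (16), $h_{pp}^+$ is proportional to $t$ and $h_{pp}^+\asymp th_{pp}$. Thus $t$ is well defined and has the order stated in (12). In particular, $t=O(\varepsilon)$. For $l\ne p$, (16) gives

$$h_{pl}^+=O(th_{ll})=O(\varepsilon)\min\{h_{pp}^+,h_{ll}\}.\tag{18}$$

By (17), an entry $h_{il}$ with $i,l\ne p$ changes by $O(h_{ii}h_{ll}\varepsilon^{-m_k})$. While $i$ and $l$ remain inactive, the $m_k$ are distinct integers less than $\min\{\mu_i,\mu_l\}$. Summing a geometric series shows that the total change is $O(\varepsilon)\min\{h_{ii},h_{ll}\}$. This includes the case $i=l$.

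Each step other than a tick resets $h_{pp}$ to $\theta_k\varepsilon^{m_k^+}$. A tick multiplies $h_{jj}$ by $\frac12\theta_k\varepsilon^3(1+O(\varepsilon))$, and the previous step of coordinate $j$ was such a reset. All errors depending on $C$ carry a factor $\varepsilon$. Hence (15) persists for small $\varepsilon$, completing the induction.

By (18), step $n$ makes the off-diagonal entries in row $0$ of order $O(\varepsilon)$ relative to the smaller diagonal entry. Step $n+1$ does the same for row $n-1$. With (14) and the bound on total changes, this gives $h_{il}^k=O(\varepsilon)\min\{h_{ii}^k,h_{ll}^k\}$ for all $i\ne l$ and $k\ge n+2$. At step $n+1$, the only exceptions are the entries $h_{i,n-1}=-h_{ii}(1+O(\varepsilon))$ with $1\le i\le n-2$. Since $\gamma_{n-1}^{n+1}=-1$, all the claims about (13) follow. □

Lemma 3 shows that $d_k=O(\varepsilon^{m_k})$ and $|s_k|\asymp\varepsilon^{m_k^+}$. The series (6) therefore converges, and

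$$z^k=O(\varepsilon^{m_k})=O(\varepsilon^{k-n+1})\qquad(k\ge n).\tag{19}$$

For a step $k\ge n$ with active coordinate $p$, let $k'$ be the next step at which $p$ is active. Put

$$a=|\gamma_p^k|,\qquad b=|\gamma_p^{k+1}|,\qquad T_k=\sum_{k<l\le k'}t_l,\qquad \omega_k=\frac{v_p(z^{k+1})}{v_p(s_k)}.$$

The number $\omega_k$ is the fraction of the step that lies beyond the kink. We claim that $T_k=O(\varepsilon)$ if $p=j$, and that

$$(1-c_1)\Bigl(\frac ab-1\Bigr)+c\ \le\ T_k\ \le\ (1-c_1)\frac ab-c\qquad\text{if }p\ne j.\tag{20}$$

If $p=j$, the sum $T_k$ has $O(1)$ terms, each $O(\varepsilon)$. The same holds if $p=0$ and $m_k=9r+7$. In that case $a/b=\delta/(1-\delta)<1$, which gives (20).

In the remaining cases the sum includes $R_p+O(1)$ ticks, $O(\varepsilon^{-3})$ terms of size $O(\varepsilon^6)$, and $O(1)$ further terms of size $O(\varepsilon)$. Hence $T_k$ is within $O(\varepsilon)$ of $[(1-\eta)\lambda_p,(1+\eta)\lambda_p]$. Here $a/b=1/\delta-1$ if $p=0$, and $7/9\le a/b\le9/7$ otherwise. So (20) follows from (10).

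**Lemma 4.** *For $k\ge n$, the point $z^k$ has pattern $\chi^k$, and*

$$(a+b)\omega_k=bT_k+O(\varepsilon),\qquad c\,t_{k'}\le\omega_k\le1-c.\tag{21}$$

*If $l\ge k$ is the first step at which coordinate $i$ is active, then*

$$|v_i(z^k)|\ge c|v_i(s_l)|,\qquad v_i(z^k)=O(h_{ii}^k).\tag{22}$$

*Finally, $v_i(z^n)=O(\varepsilon^2\tau_i)$ for every $i$.*

**Proof.** For $k<l\le k'$, (13) and (16) give

$$v_p(s_l)=-t_l\,\frac b{a+b}\,v_p(s_k)\,(1+O(\varepsilon)).\tag{23}$$

The sum of these increments is $O(|v_p(s_k)|)$, and $v_p(s_{k'})=O(\varepsilon|v_p(s_k)|)$. Applying this to the successive steps of coordinate $p$ shows that the increments after step $k'$ sum to $O(\varepsilon|v_p(s_k)|)$. The equality in (21) follows from (6). The bounds on $T_k$ then give $\omega_k\le a/(a+b)+O(\varepsilon)\le1-c$.

Consequently $v_p(z^k)=-(1-\omega_k)v_p(s_k)$ has sign $\chi_p^k$ and magnitude at least $c|v_p(s_k)|$. Apply this at step $k'$, and go backwards to $z^{k+1}$ using $z^l=z^{l+1}-s_l$. By (23), each backward step preserves the sign of coordinate $p$ and increases its magnitude. This proves the lower bound on $\omega_k$. It also proves the sign claim and (22) for each coordinate from its first active step onwards.

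For $i\ge1$, that first step is $k_i=2n-i$. We continue backwards from $k_i$ to $n$. By Lemma 3, each of these steps again increases the magnitude of coordinate $i$, with two possible exceptions: step $n$, and step $n+1$ when $i=j\le n-2$. Here we use that $\gamma_i^{n+1}>0$ for $1\le i\le n-2$, $i\ne j$. By (12),

$$t_n\asymp\varepsilon^{9R_0+6},\qquad t_{k_i}\asymp\varepsilon^{9R_i+16i+7-7n}\quad(i\ne j),\qquad t_{k_j}\asymp\varepsilon^{2n+3+7j}.$$

Since $\lambda_0$ is the largest of the $\lambda_i$, we have $t_n=O(\varepsilon t_{k_i})$ for every $i\ge1$. If $j\le n-2$, we also have $t_{n+1}=t_{k_{n-1}}=O(\varepsilon t_{k_j})$. The exceptional increments are thus $O(\varepsilon|v_i(s_{k_i})|)$ and do not affect the conclusions.

The last assertion holds because $t_n,\dots,t_{2n-1}$ are all $O(\varepsilon^2)$. □

**Lemma 5.** *Every step $k\ge n$ is valid.*

**Proof.** Put $\Delta=|v_p(s_k)|$ and $\nu=\max_{i\ne p}|v_i(s_k)|/\Delta$. By Lemma 3, $\nu=O(\varepsilon^{G})$, where $G=\min_{i\ne p}\mu_i-m_k\ge1$. Hence

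$$g_k^Ts_k=-(a+O(\nu))\Delta,\qquad g_{k+1}^Ts_k=(b+O(\nu))\Delta>0,$$

and the Wolfe condition holds.

Let $1\le\alpha\le1/t_k$. The point $z^k+\alpha s_k$ is within $O(\nu\alpha\Delta)$ of the point obtained from $z^k$ by changing only coordinate $p$, by the amount $\alpha v_p(s_k)$. The latter point is $O(\varepsilon)$, and by (11) the separable formula in Lemma 1 applies to it. Since $F$ is Lipschitz,

$$\frac{F(z^k+\alpha s_k)-F(z^k)-c_1\alpha g_k^Ts_k}{\Delta}=\psi(\alpha)+O(\nu\alpha),\tag{24}$$

where

$$\psi(\alpha)=b(\alpha-1+\omega_k)-a(1-\omega_k)+c_1a\alpha.$$

By (21) and the bounds on $T_k$, we have $\psi(1)=bT_k-(1-c_1)a+O(\varepsilon)\le-c$. So $t_k$ satisfies the Armijo condition.

It remains to show that (24) is positive for $\alpha\ge2$. If $p\ne j$, then (20) gives

$$\psi(2)=bT_k+b-(1-2c_1)a+O(\varepsilon)\ge c.$$

The affine function $\psi$ has slope at least $b$. Hence $\psi(\alpha)\ge c\alpha$ for $\alpha\ge2$, which suffices.

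If $p=j$, then $a=b=1$ and $\psi(\alpha)\ge\alpha-2+2\omega_k\ge\omega_k\alpha$. At a level $9r+3$ with $r\geq n$, we have $G\ge4$ and, by (21), $\omega_k\ge c\varepsilon^3$. At the other levels of coordinate $j$, we have $G\ge7$ and $\omega_k\ge c\varepsilon^6$. In both cases $\nu=O(\varepsilon\omega_k)$, so (24) is positive. □

We now return to the first $n$ steps. Their trial points need not be near $\bar x$, so we will need the global inequality (4).

**Lemma 6.** *For $k<n$, the point $z^k$ is $O(\varepsilon)$ and has pattern $\chi^k$, and step $k$ is valid.*

**Proof.** We have $z^{n-1}=z^n-\varepsilon d_{n-1}$. Lemma 2(a),(c), formulas (7) and (8), and the last assertion of Lemma 4 give

$$v_0(z^{n-1})\asymp\varepsilon,\qquad v_i(z^{n-1})\asymp\varepsilon\tau_i\ \ (1\le i\le n-2),\qquad v_{n-1}(z^{n-1})\asymp-\varepsilon\tau_{n-1}.$$

For $1\le k\le n-2$ we have $v_k(s_k)\asymp\tau_k$, whereas $v_i(s_k)=O(\varepsilon^7\tau_i)$ for $i\ne k$. The latter bound follows from Lemma 2(b) if $1\le i<k$, and from $|s_k|=O(\tau_k)$ otherwise. Thus passing from $z^{k+1}$ to $z^k$ reverses the sign of coordinate $k$ and changes each other coordinate by a factor $1+O(\varepsilon^6)$. Finally, for $i\ge1$ we have $v_i(z^1)=O(\varepsilon t_0)$ and $v_i(s_0)\asymp-t_0$, while $v_0(s_0)=O(\varepsilon^7)$. This proves the claims about patterns and size. It also shows that, for $k<n$,

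$$v_0(z^k)\asymp\varepsilon,\qquad v_i(z^k)=O(\varepsilon^7)\ \ (i\ge1),\qquad y_k^Tz^{k+1}=O(\varepsilon t_k).\tag{25}$$

It follows that

$$F(z^{k+1})-F(z^k)=g_k^Ts_k+y_k^Tz^{k+1}=(1+O(\varepsilon))\,g_k^Ts_k,$$

so the Armijo condition holds. Moreover,

$$(g_k+g_{k+1})^T\bar d_k>0.\tag{26}$$

Indeed, the left side equals $7/8$ for $k=0$. For $k\ge1$ it equals $\kappa_k(y_k^Tq_k-\frac12)$, which is positive by (8). In particular $g_{k+1}^Td_k>0$, so the Wolfe condition holds.

We finish by showing that $F(z^k+td_k)>F(z^k)$ for $2t_k\le t\le1$. There are three cases.

1. *$k\le n-2$ and $t\le\varepsilon^2$.* By (25), the trial point has $v_0>0$. So $F$ agrees there with the convex function $\sum_i\phi_i(v_i)$. The subgradient inequality at $z^{k+1}$ and (26) give
$$F(z^k+td_k)-F(z^k)\ge t_k(g_k+g_{k+1})^Td_k-O(\varepsilon t_k)>0.$$

2. *$k\le n-2$ and $t\ge\varepsilon^2$.* Define $\hat z$ by $v_0(\hat z)=v_0(z^k)$ and $v_i(\hat z)=0$ for $i\ge1$. Then $z^k-\hat z=O(\varepsilon^7)$ and $F(\hat z)=\ell(\hat z)$. Since $F$ is globally Lipschitz and $d_k=\bar d_k+O(\varepsilon)$, it suffices to prove
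$$F(\hat z+t\bar d_k)\ge F(\hat z)+ct\qquad(0\le t\le1).\tag{27}$$
For $k=0$ this follows from (4), because $\ell(\bar d_0)=7/16$.

   For $k\ge1$, let $J=\{1\le i<n:|\bar x_i|\ge1/3\}$. Since $|\bar d_k|<1/3$ and $\hat z=O(\varepsilon)$, the variables $x_i$ with $i\in J$ keep their signs on this segment. Lemma 1 gives
$$F(\hat z+t\bar d_k)-F(\hat z)\ge t\kappa_k\Bigl(-\frac14+\sum_{i\in J}|v_i(q_k)|\Bigr).$$
If $k\in J$, the sum is at least $2$ by (8). Suppose $k\notin J$. Since $\bar x_{i+1}=2|\bar x_i|-1$, no two consecutive indices in $\{1,\dots,n-1\}$ lie outside $J$. So $J$ contains at least $\lceil(n-k-1)/2\rceil\ge(n-k)/3$ of the indices $k+1,\dots,n-1$. By (8), the sum is at least $2/3$. This proves (27).

3. *$k=n-1$.* Lemma 1 and (8) give $F(\alpha q_{n-1})\ge\alpha(2^{j+1}-\frac14)$ for all $\alpha\ge0$. For $t\ge2\varepsilon$ we have
$$z^{n-1}+td_{n-1}=(t-\varepsilon)\kappa_{n-1}q_{n-1}+O(\varepsilon t),\qquad F(z^{n-1})=\tfrac14\kappa_{n-1}\varepsilon+O(\varepsilon^2).$$
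The change in $F$ is therefore at least $\kappa_{n-1}\bigl(\frac{15}4(t-\varepsilon)-\frac14\varepsilon\bigr)-O(\varepsilon t)$, which is positive. □

Lemmas 4–6 show that, for every choice of the $\theta_k$, the sequence (6) is a BFGS run with $H_0=I$ in which all steps are valid. We can now prove the main theorem.

**Theorem 1.** *Let $n\ge2$ and $0\le c_1<c_2<1$, and let $\bar x\ne x^*$ be a Clarke stationary point of $f$. Every neighborhood of $\bar x$ contains a Cantor set $K$ of positive Hausdorff dimension with the following property. From each $x^0\in K$, BFGS with $H_0=I$ and the bisection line search generates an infinite sequence of points of differentiability of $f$ that converges R-linearly to $\bar x$.*

**Proof.** Let $\varepsilon$ be a small power of $2$, and set $\theta_k=1$ at every tick. At each other step $k\ge n$, the parameter $\theta_k$ is proportional to $t_k$. We can therefore choose $t_k$ to be a power of $2$ with $\theta_k\in[1,2)$, and twice this value is also allowed. At the levels $9r+3$, $r\ge n$, let a bit $\beta_r$ select one of these two values. At the remaining steps take the smaller one.

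All step lengths are now powers of $2$, so they are the ones returned by the bisection line search. The run converges R-linearly by (19), and $z^0=O(\varepsilon)$ by Lemma 6. Let $K$ be the set of starting points obtained from all sequences $(\beta_r)$.

Suppose two sequences first differ at $r$, and let $m_k=9r+3$. The two runs have the same steps before step $k$, so $z^0-\tilde z^0=z^k-\tilde z^k$. By (16) and (21),

$$v_j(z^k)=2\theta_k\varepsilon^{9r+9}(1+O(\varepsilon)).\tag{28}$$

The two values of $\theta_k$ differ by a factor of $2$. With (19), this gives

$$c\,\varepsilon^{9r+9}\le|z^0-\tilde z^0|=O(\varepsilon^{9r+3}).$$

The map from bit sequences to $K$ is therefore a homeomorphism. Give $K$ the measure induced by independent fair bits. A set of diameter less than $c\,\varepsilon^{9r+9}$ has measure at most $2^{-(r-n+1)}$. By the mass distribution principle, the Hausdorff dimension of $K$ is at least $1/(9\log_2(1/\varepsilon))$. □

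The next theorem shows that each of these runs is unstable.

**Theorem 2.** *The set $K$ constructed in Theorem 1 lies in the closure of an open set of starting points from which BFGS, with $H_0=I$ and the bisection line search, reaches a value below $f(\bar x)$ in finitely many iterations.*

**Proof.** Fix one of the runs. Let $r$ be a large multiple of $R_0$, let $m_k=9r+7$, and put $\varepsilon_*=\varepsilon^{9r+12}$. Steps $k-1,\dots,k+3$ have levels $9r+3$, $9r+7$, $9r+8$, $9r+9$ and $9r+12$. Both $s_{k+1}$ and $s_{k+2}$ are $O(\varepsilon_*)$, so $z^{k+1}=O(\varepsilon_*)$ by (19). For $i\ne0,j$, the next level of coordinate $i$ is at least $9r+16$, so $v_i(z^{k+1})=O(\varepsilon^4\varepsilon_*)$ by (22).

Define $\xi=O(\varepsilon_*)$ by

$$v_j(z^{k+1}+\xi)=\varepsilon_*,\qquad v_0(z^{k+1}+\xi)=-(1+\delta/2)\varepsilon_*,\qquad v_i(\xi)=0\quad(i\ne0,j).$$

Formula (5) shows that $\nabla F(z^{k+1}+\xi)=g_{k+1}$ and

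$$F(z^{k+1}+\xi)\le-\tfrac12\delta\varepsilon_*+O(\varepsilon^4\varepsilon_*)<0.$$

We claim that the run from $z^0+\xi$ takes the same steps $s_0,\dots,s_k$. The first $n$ steps are determined by finitely many strict inequalities, which persist when $r$ is large. For $n\le l\le k$, both $|v_0(z^l)|$ and $|v_j(z^l)|$ are at least $c\,\varepsilon^{9r+10}$. For $v_j(z^k)$ this follows from $|v_j(z^k)|\ge|v_j(s_k)|\asymp\varepsilon^{9r+10}$, and in all other cases it follows from (22).

Translation by $\xi$ thus preserves the patterns of $z^n,\dots,z^k$. It changes $\omega_l$ by a factor $1+O(\varepsilon^2)$ for $n\le l<k$. It changes $\omega_k$ by $O(\varepsilon^4)$ and leaves it positive. The proof of Lemma 5 therefore applies to the translated steps, which proves the claim.

The translated run up to step $k$ is again determined by finitely many strict inequalities. So all starting points near $z^0+\xi$ also lead to a negative value of $F$. Letting $r\to\infty$ gives $\xi\to0$. □

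If the step lengths may vary continuously, the construction reaches an open set of starting points.

**Theorem 3.** *Let $n$, $c_1$, $c_2$ and $\bar x$ be as in Theorem 1. Every neighborhood of $\bar x$ contains a nonempty open set $U$ with the following property. For each $x^0\in U$ there are step lengths, all satisfying the Armijo and Wolfe conditions, for which BFGS with $H_0=I$ converges R-linearly from $x^0$ to $\bar x$.*

**Proof.** Order the $\lambda_i$ as $\lambda_{(1)}<\dots<\lambda_{(n-1)}$, and put $\lambda_{(0)}=0$. Let $\vartheta=(\vartheta_0,\dots,\vartheta_{n-1})$ range over the box $Q=[1,4]\times[1-\eta,1+\eta]^{n-1}$. At step $2n$, which has level $9n+3$, take $\theta_{2n}=\vartheta_0$. At the tick of level $9r+9$, take the parameter $\vartheta_l$ if $\lambda_{(l-1)}<r\varepsilon^3\le\lambda_{(l)}$. Set all remaining parameters equal to $1$.

The matrix $H_{2n}$ and the steps $s_0,\dots,s_{2n-1}$ do not depend on $\vartheta$. Each later step is continuous in $\vartheta$ and (6) converges uniformly, so $z^{2n}$ is continuous in $\vartheta$. By (28),

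$$\frac{v_j(z^{2n})}{2\varepsilon^{9n+9}}=\vartheta_0+O(\varepsilon).$$

Now let $i\ne j$, with $\lambda_i=\lambda_{(m)}$. Sum (13) from step $2n$ through the next step at which coordinate $i$ is active. The steps other than ticks have total length $O(\varepsilon)$, as in the proof of (20). The later increments sum to $O(\varepsilon h_{ii}^{2n})$, as in the proof of Lemma 4. Hence

$$\frac{v_i(z^{2n})}{h_{ii}^{2n}\gamma_i^{2n}}=\sum_{l=1}^m(\lambda_{(l)}-\lambda_{(l-1)})\vartheta_l+O(\varepsilon).$$

In these rescaled coordinates, $z^{2n}=M\vartheta+E(\vartheta)$, where $M$ is an invertible matrix independent of $\varepsilon$ and $E$ is continuous and $O(\varepsilon)$. Let $\vartheta^*$ be the center of $Q$. For every $w$ near $M\vartheta^*$, the map $\vartheta\mapsto M^{-1}(w-E(\vartheta))$ sends $Q$ into itself. By Brouwer's theorem it has a fixed point.

The attainable points $z^{2n}$ therefore include an open set. The same is true of $z^0$, which differs from $z^{2n}$ by a fixed vector and is $O(\varepsilon)$. Convergence is R-linear by (19). □

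## 3. Relation to numerical experiments

The proofs use no computation, and we do not claim that the runs constructed here are the ones observed in [1]. Our starting points lie close to $\bar x$, and our matrices are extremely ill conditioned. By (12), the logarithm of the condition number reaches the order $\varepsilon^{-3}\log(1/\varepsilon)$. One should not expect to reproduce these runs in standard floating point arithmetic.

The theorems do limit what can be inferred from experiments. By Theorem 1, exact arithmetic does not guarantee that BFGS leaves a nonminimizing stationary point of $f$. By the proof of Theorem 2, a run can take the same steps as a convergent run for arbitrarily many iterations, come arbitrarily close to $\bar x$, and then fall below $f(\bar x)$. This is consistent with the observation in [2], reported in [1], that escape becomes more likely as the precision increases.

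## 4. Conclusion

In every dimension $n\ge2$, each nonminimizing Clarke stationary point of Nesterov's piecewise linear function is the limit of uncountably many exact BFGS runs, with the identity as initial matrix and the standard bisection line search. Even for this one function, then, no theorem covering all infinite runs can guarantee Mordukhovich stationary limits. By Theorem 3, discarding a null set of starting points does not help if the step lengths are only assumed to satisfy the Armijo and Wolfe conditions.

We have not determined whether, for the bisection line search, the starting points that lead to $\bar x$ form a set of measure zero. Theorem 3 shows that a proof of this would have to use more about the line search than those two conditions.
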